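# A Short Proof of a Restricted Form of the Error Guarantee for the Random PPM Analog-to-Digital Converter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yenduri *et al.* state that their algorithm PRSreco recovers a near-best $s$-term approximation of a length-$N$ spectrum from $O(s\log N/\epsilon^2)$ samples of a random pulse-position-modulation (PPM) converter, with probability $1-O(\epsilon^2)$. We give a short, self-contained proof of their error bound for independent sampling times with nearly uniform average density, which includes the model used in their analysis. As in the original, the $s$ leading coefficients must not be too small. We obtain the stated sample count when $\epsilon^2\le 1/\log(2s)$, and for every $\epsilon$ when the spectrum is exactly sparse. In the remaining case we lose a factor of at most $\log(2s)$. The iteration bound is met by capping the loop. We also show that the original statement is false for the physical converter unless a further hypothesis is imposed.

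**Index Terms**—Analog-to-digital conversion (ADC), compressive sampling, iterative hard thresholding, restricted isometry.

## I. INTRODUCTION

Time-based converters save power by measuring when a signal meets a reference ramp. The random PPM ADC of Yenduri *et al.* [1] starts its ramps at random times and operates below the Nyquist rate. Their algorithm, PRSreco, then estimates the spectrum $X$ from the samples $y=BX+\xi$.

Theorem 3 of [1] concerns spectra whose $s$ leading coefficients are large, as measured by a constant $\alpha$. It asserts that $K=O(s\log N/\epsilon^2)$ samples give, with probability $1-O(\epsilon^2)$,

$$\|X-\tilde X\|^2\le\max\left\{\theta^2,\ \frac{\|X-X_{(s)}\|^2+c(B)\|\xi\|^2}{1-\alpha}\right\}.\tag{1}$$

Here $X_{(s)}$ is a best $s$-term approximation and $\theta$ is a tolerance.

The argument in [1] counts the accurate coefficient estimates in each iteration. It applies a variance bound for fixed vectors to $X-\tilde X$, which depends on $B$, and it does not treat the least-squares initialization. We know of no other proof.

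We observe that the initialization is already accurate up to a constant factor. One thresholding step improves any such estimate to (1). Hence every pass of the loop produces a valid answer, and no convergence analysis is needed. The proof occupies Appendixes A–C.

We do not obtain the original statement at full strength. There are three differences.

1. We assume independent sampling times with nearly uniform average density. This covers the model of [1, Appendixes B–D] and the physical converter with a steep enough ramp. With no added hypothesis, the statement is false (Proposition 4).
2. If $X$ is not exactly sparse and $\epsilon^2>1/\log(2s)$, we need $O(s\log N\log 2s)$ samples. In this range we obtain the original count only for a shortened algorithm (Proposition 5).
3. We treat the iteration bound as a cap on the loop, and do not prove that the residual test stops the loop by itself. For exactly sparse $X$ with $\epsilon^2>1/\log(2s)$, our runtime also includes a direct least-squares solve.

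Section II reviews the work on which we build. Section III sets up the problem, and Section IV states the algorithm and the theorem. Section V discusses the restrictions.

## II. COMPRESSIVE SAMPLING

Kunis and Rauhut [2] show that thresholding $B^Hy$ finds the support of an exactly sparse spectrum of bounded dynamic range from $O(s\log N)$ random samples. They also point out the dependence that obstructs the analysis of later greedy steps. The usual remedy is the restricted isometry property (RIP), under which Blumensath and Davies [3] analyze the loop used in PRSreco. Their bound has an $\ell_1$ tail term and a larger constant than (1).

For subsampled Fourier matrices, Haviv and Regev [4] obtain the RIP from $O(s\log^2 s\log N)$ rows by separating amplitude levels. Burstein, Iosevich, and Krause [5] remove one factor of $\log s$. The other is necessary for Walsh matrices [7]. These results concern random rows of a finite matrix. Jittered off-grid samples are studied in [8].

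Our proof of the RIP (Lemma 2) rests on the central idea of [5]: one relative-entropy potential pays for the corrections at all amplitude levels. We shorten its execution. A telescoping sum replaces the threshold labels of [5], and we count correction records with a geometric series, since the updates commute.

Several other ingredients are known. A weighted union bound over correction records appears in [6], covering by multiplicative updates in [10], and sign sums with a negative quadratic offset in [11]. Lemma 1 is a form of Nemirovski's inequality [9]. Passing from coordinatewise errors to a near-optimal $\ell_2$ error is standard in sketching [12].

## III. RECONSTRUCTION PROBLEM

### A. Signal Model

Scale time so that the observation window has length one. Vectors are indexed by $N\ge3$ consecutive integers, and

$$f_v(t)=\sum_n v_ne^{j2\pi nt}.$$

The input is $x=f_X$ for a fixed vector $X$, whose $i$th largest magnitude is $|X_{[i]}|$. We write $v_V$ for $v$ with the entries outside $V$ set to zero. Let $S$ index $s$ largest entries of $X$, and let $z=X-X_S$ be the tail. Unmarked norms are Euclidean or operator norms, and logarithms are natural.

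### B. Measurement Matrix

For times $t_1,\dots,t_K$ with $K\le N$, put

$$B_{i,n}=K^{-1/2}e^{j2\pi nt_i},\qquad \Delta=B^HB-\mathrm{Id}.$$

Fix $0<\epsilon\le1$ and a large constant $C$.

**Condition H($C$):** The times $t_i$ are independent, the average of their laws modulo 1 has a density $\rho$, and

$$\rho\le2,\qquad \|\rho-1\|_{L^2}^2\le\frac1{Cs},\qquad K\ge\frac{Cs\log N}{\epsilon^2}.$$

Given the bound on $K$, this condition holds in two settings.

*1) The model analyzed in [1]:* There $X$ is treated as fixed and the $t_i$ as independent. Each $t_i$ is a ramp start $\tau_i$, uniform on $[(i-1)T,iT]$, plus an independent delay whose law does not depend on $i$. Also $KT=1+\gamma$ with $0\le\gamma<1/N$. Thus $\rho$ is the convolution of $(1+\mathbf 1_{[0,\gamma]})/(1+\gamma)$ with the law of the delay. It follows that $\rho\le2$ and $\|\rho-1\|_{L^2}^2\le\gamma\le1/K$.

*2) The physical converter with a steep ramp:* Let $KT=1$ and let $x$ be real. Ramp $i$ rises with slope $m$ from a level $-A\le\min x$, starting at time $\tau_i$. The $\tau_i$ are independent, and ramps may overlap, as in [1, Appendix B]. If $|x'|<m$, then $\Phi(t)=t-(x(t)+A)/m$ is increasing, $\Phi(t+1)=\Phi(t)+1$, and $t_i=\Phi^{-1}(\tau_i)$. Hence

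$$\rho=\Phi'=1-x'/m.\tag{2}$$

If also $\|x'\|_{L^2}\le m/\sqrt{Cs}$, the condition holds for every phase of the input. Our results then hold for a random phase by conditioning.

Lemma 1 says that $B^HB$ nearly preserves each coordinate of a fixed vector.

**Lemma 1:** Let $0<\delta<1$, and assume H($C$) with $C$ large enough in terms of $\delta$. For each fixed $v$, with probability at least $1-\epsilon^2/4$,

$$\|\Delta v\|_\infty\le\delta\|v\|/\sqrt s.$$

The proof is in Appendix A.

## IV. RECONSTRUCTION ALGORITHM

Table I restates the algorithm. Ties are broken arbitrarily, and $B_\Omega$ consists of the columns of $B$ indexed by $\Omega$.

**TABLE I. The PRSreco algorithm of [1]**

| Step | Operation |
|---|---|
| Select | $\Omega$ indexes $2s$ largest entries of $B^Hy$ |
| Initialize | $X^0$ minimizes $\lVert y-BY\rVert$ over $Y$ supported on $\Omega$ |
| Repeat | $X^{k+1}=[X^k+B^H(y-BX^k)]_{(s)}$ |
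| Stop | when a pass changes the residual norm by at most $\theta$ |

### A. Analysis of Algorithm

Lemma 2 holds for all sparse vectors at once, so it may be applied to the iterates.

**Lemma 2:** Let $0<\delta<1$ and $\epsilon^2\le1/\log(2s)$. Assume H($C$) with $C$ large enough in terms of $\delta$. With probability at least $1-\epsilon^2/2$, every $6s$-sparse $v$ satisfies

$$|v^H\Delta v|\le\delta\|v\|^2.$$

The proof is in Appendix B.

**Theorem 3:** Let $0<\alpha\le1/2$ and $|X_{[s]}|^2\ge2\alpha\|X\|^2/s$. Assume H($C$) with $C$ large enough in terms of $\alpha$. With probability at least $1-\epsilon^2$, simultaneously for all noise vectors $\xi$,

$$\|X-X^k\|^2\le\frac{\|X-X_{(s)}\|^2+c\|\xi\|^2}{1-\alpha}\tag{3}$$

in each of the following cases.

- **(a)** If $\epsilon^2\le1/\log(2s)$, then (3) holds for all $k\ge1$, with $c=72/\alpha$.
- **(b)** If $X$ is $s$-sparse, then for any $\epsilon$, (3) holds for $1\le k\le\log N$, with $c=c(B)$.

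In particular, if the loop is capped at $I$ passes, where $1\le I<\log N$, the output satisfies (1) for every $\theta$. In the cost model of [1], the storage is $O(N)+O(sK)$ and the runtime is $O(IN\log N)$, plus $O(s^2K)$ in case (b).

The proof is in Appendix C.

The hypothesis on $X$ is weaker than that of [1], which adds $|X_{[s+1]}|$ to its right side. Either hypothesis forces $\alpha\le1/2$ when $X\ne0$. In case (a), the noise constant does not depend on $B$.

## V. DISCUSSION

A random phase does not make the physical sampling times independent of the signal, because all the samples share that phase. The bias in (2) can be large enough to violate (1).

**Proposition 4:** Take $s=2$, $\alpha=1/20$, $N=K^2$, and $\xi=0$. Let the physical converter have $T=1/K$, with ramps rising from $-3$ to $3$ in time $T/4$. For a small enough constant $b>0$, let $\theta=b$ and let the input be any time shift of

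$$2\cos(2\pi Kt)+2b\cos(4\pi Kt).$$

This input satisfies the coefficient hypothesis of [1, Theorem 3]. With probability tending to one as $K\to\infty$, uniformly in the shift, PRSreco does not stop after its first pass and every later iterate violates (1).

The proof is in Appendix D. Since $s\log N/K\to0$ here, the unrestricted statement would predict success with probability tending to one.

For general $X$ and $\epsilon$, applying case (a) with a smaller $\epsilon$ shows that

$$K=O_\alpha\big(s\log N\,(\epsilon^{-2}+\log 2s)\big)$$

samples suffice. We do not know whether the term $\log 2s$ can be removed for PRSreco. It can be removed for the thresholding algorithm of [2], which selects $s$ indices and omits the loop.

**Proposition 5:** Let $0<\alpha\le1/2$ and $|X_{[s]}|^2\ge2\alpha\|X\|^2/s+|X_{[s+1]}|^2$. Assume H($C$) with $C$ large enough in terms of $\alpha$. With probability at least $1-\epsilon^2$, for all $\xi$, the least-squares estimate on $s$ largest entries of $B^Hy$ satisfies the bound (3), with $c$ depending only on $B$, $s$, and $\alpha$.

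The proof is in Appendix E.

## VI. CONCLUSION

For independent, nearly uniform sampling and large leading coefficients, the PRSreco error bound follows from two probabilistic estimates and a one-step induction. The sample count is that of [1] when $\epsilon^2\le1/\log(2s)$ or the spectrum is exactly sparse. A factor of at most $\log(2s)$ remains in the other case.

## APPENDIX A
## PROOF OF LEMMA 1

Throughout, the $\sigma_i$ are independent uniform signs. We use two textbook facts.

- *Hoeffding's lemma:* if $|Y|\le R$, then $\log\mathbb Ee^{\gamma Y}\le\gamma\mathbb EY+\gamma^2R^2/2$. In particular, $\Pr(|\sum\sigma_ic_i|>u)\le2\exp(-u^2/(2\sum c_i^2))$ for real $c_i$.
- *Symmetrization:* for independent random vectors $Y_i$ and any norm, $\mathbb E\|\sum(Y_i-\mathbb EY_i)\|^2\le4\,\mathbb E\|\sum\sigma_iY_i\|^2$.

*Proof:* We have $(B^HBv)_n=K^{-1}\sum_if_v(t_i)e^{-j2\pi nt_i}$. By Cauchy–Schwarz, its mean differs from $v_n$ by at most $\|v\|\,\|\rho-1\|_{L^2}\le\delta\|v\|/(2\sqrt s)$. Let $Z$ be the vector of deviations from the mean.

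Insert the signs $\sigma_i$ into these sums, condition on the times, and put $V=K^{-2}\sum_i|f_v(t_i)|^2$. Treating real and imaginary parts separately, the largest squared modulus of the $N$ signed sums exceeds $u$ with probability at most $4Ne^{-u/(4V)}$. Its conditional mean is therefore at most $4V\log(4eN)$.

Since $\mathbb EV\le2\|v\|^2/K$, symmetrization gives

$$\mathbb E\|Z\|_\infty^2\le32\log(4eN)\|v\|^2/K.$$

By Markov's inequality, $\|Z\|_\infty>\delta\|v\|/(2\sqrt s)$ has probability at most $128s\log(4eN)/(\delta^2K)\le\epsilon^2/4$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* Put $R=\sqrt{12s}$, $\eta=\delta/3000$, and $q=\eta^2/R^2$. Let $\mathcal F$ be the convex hull of the $4N$ functions $\pm R\cos2\pi nt$ and $\pm R\sin2\pi nt$, which we list as $\phi_1,\dots,\phi_{4N}$. If $v$ is a $6s$-sparse unit vector, then $\operatorname{Re}f_v$ and $\operatorname{Im}f_v$ lie in $\mathcal F$.

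First fix the times. We show that, except with probability $1/(qK)$ over the signs,

$$\sum_i(\sigma_i-55\eta)f(t_i)^2\le10\eta K\qquad\text{for all }f\in\mathcal F.\tag{4}$$

*1) Approximation:* Write $f=\sum_r\lambda_r\phi_r$ with $\lambda$ a probability vector. Maintain $g=\sum_r\mu_r\phi_r$, starting from uniform $\mu$. Set $a_l=2^{-l}R$.

In round $l=0,1,\dots$, repeat the following update while some $i$ has $|f(t_i)-g(t_i)|>\eta a_l$. Multiply each $\mu_r$ by $e^{\gamma\phi_r(t_i)}$ and renormalize, where $\gamma=\pm\eta a_l/R^2$ has the sign of $f(t_i)-g(t_i)$.

The relative entropy $\sum_r\lambda_r\log(\lambda_r/\mu_r)$ is nonnegative and is initially at most $\log4N$. By Hoeffding's lemma, an update changes it by

$$\log\sum_r\mu_re^{\gamma\phi_r(t_i)}-\gamma f(t_i)\le\gamma\big(g(t_i)-f(t_i)\big)+\frac{\gamma^2R^2}2\le-\frac{\eta^2a_l^2}{2R^2}.$$

So round $l$ ends, with a function $g_l$ that is within $\eta a_l$ of $f$ at every $t_i$. Let $D_l$ count the updates in rounds $0,\dots,l$. Since $\sum_{l\ge k}a_l^2=\frac43a_k^2$,

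$$\sum_la_l^2D_l\le3R^2\eta^{-2}\log4N.\tag{5}$$

*2) Layers:* Put $\psi_l(u)=\min(u^2,a_l^2)-\min(u^2,a_{l+1}^2)$, so that $\sum_l\psi_l(u)=u^2$ for $|u|\le R$. The function $\psi_l$ takes values in $[0,a_l^2]$, is $2a_l$-Lipschitz, and vanishes for $|u|\le a_l/2$. In particular, $\psi_l(f(t_i))=\psi_l(g_l(t_i))=0$ when $a_l\ge4|f(t_i)|$. Hence

$$\Big|f(t_i)^2-\sum_l\psi_l(g_l(t_i))\Big|\le\sum_{l:\,a_l<4|f(t_i)|}2\eta a_l^2\le43\eta f(t_i)^2.\tag{6}$$

*3) Counting:* An update is specified by its round, index, and sign, and updates commute. Thus $g_l$ is determined by a list $\omega$ of $2K(l+1)$ nonnegative counts, with total $|\omega|=D_l$. Every list of this length defines a function $g_\omega$, which depends on neither $f$ nor the signs. Put

$$W_l=\sum_\omega q^{|\omega|}\exp\Big(\frac{\eta}{a_l^2}\sum_i(\sigma_i-\eta)\psi_l(g_\omega(t_i))\Big).$$

For $0\le h\le1$ we have $\mathbb Ee^{\eta(\sigma_i-\eta)h}\le e^{\eta^2h^2/2-\eta^2h}\le1$. Therefore

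$$\mathbb EW_l\le(1-q)^{-2K(l+1)}\le e^{4qK(l+1)}.$$

By Markov's inequality, $W_l\le e^{5qK(l+1)}$ for all $l$, except with probability $\sum_le^{-qK(l+1)}\le1/(qK)$. On this event each term of $W_l$ obeys the same bound, so for all $f$ and $l$,

$$\sum_i(\sigma_i-\eta)\psi_l(g_l(t_i))\le\frac{a_l^2}\eta\Big(D_l\log\frac1q+5qK(l+1)\Big).$$

Sum over $l$. By (5) and $\sum_l(l+1)a_l^2=16R^2/9$, the right side totals at most

$$3R^2\eta^{-3}\log(4N)\log(1/q)+9\eta K\le10\eta K.$$

The last step uses $K\ge Cs\log N\log 2s$, and is our only use of the restriction on $\epsilon$. By (6), the left side totals at least the left side of (4). This proves (4).

*4) Removing the signs:* Let the $t_i'$ be independent copies of the $t_i$. Let $Q$ and $Q'$ be the averages of $f^2$ over the two samples, and put $\bar Q=\int f^2\rho$.

Swapping $t_i$ with $t_i'$ whenever $\sigma_i=-1$ preserves both the joint law and $Q+Q'$. Applying (4) to both samples, with signs $\sigma$ and $-\sigma$, shows that except with probability $4/(qK)$,

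$$|Q-Q'|\le55\eta(Q+Q')+20\eta\qquad\text{for all }f\in\mathcal F.\tag{7}$$

Call the first sample *bad* if $|Q-\bar Q|>701\eta$ for some $f\in\mathcal F$ with $\int f^2\le1$. Fix a bad sample and such an $f$. Then $\bar Q\le2$ and $\operatorname{Var}Q'\le2R^2/K$, so $|Q'-\bar Q|\le\eta$ with probability at least $1/2$.

In that event (7) fails. Otherwise $Q+Q'\le|Q-Q'|+6$ and $55\eta\le1/2$ would give $|Q-Q'|\le700\eta$, a contradiction. So the sample is bad with probability at most $8/(qK)\le\epsilon^2/2$.

Finally, take a sample that is not bad and a $6s$-sparse unit vector $v$. Adding the estimates for the real and imaginary parts of $f_v$, and using $|f_v|\le\sqrt{6s}$, we get

$$|v^H\Delta v|\le1402\eta+\Big|\int|f_v|^2(\rho-1)\Big|\le1402\eta+\sqrt{6/C}\le\delta.\qquad∎$$

## APPENDIX C
## PROOF OF THEOREM 3

*Proof:* Put $\delta=\alpha/56$. With probability at least $1-\epsilon^2$, the bound of Lemma 1 holds for both $X$ and $z$, and in case (a) so does that of Lemma 2. These events do not involve $\xi$. Define

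$$\|u\|_*=\max_{|V|\le3s}\|u_V\|,\qquad\nu=\|B^H\xi\|_*,\qquad d_k=\|X-X^k\|.$$

The vector thresholded in the loop is

$$X^k+B^H(y-BX^k)=X+e^k,\qquad e^k=\Delta(X-X^k)+B^H\xi.$$

*1) Selection:* Let $P=S\setminus\Omega$, and choose $P'\subset\Omega\setminus S$ of the same size. The vector $B^Hy=X+\Delta X+B^H\xi$ has no larger norm on $P$ than on $P'$. Hence

$$\|X_P\|\le\|z\|+2\delta\sqrt{|P|/s}\,\|X\|+2\nu.$$

The hypothesis gives $\|X_P\|\ge\sqrt{2\alpha|P|/s}\,\|X\|$, so the middle term is at most $\|X_P\|/2$. Therefore

$$\|X-X_\Omega\|\le\|z\|+\|X_P\|\le3\|z\|+4\nu.\tag{8}$$

*2) Thresholding:* Let $U$ be the set of $s$ indices kept in $X^{k+1}$, and put $w=X+e^k_{S\cup U}$. Then $X^{k+1}=w_U$ and $\|w_U\|\ge\|w_S\|$. So

$$\|w-w_U\|\le\|w-w_S\|\le\|z\|+\|e^k\|_*.$$

Since $\|X-w\|\le\|e^k\|_*$, we obtain

$$d_{k+1}\le\|z\|+2\|e^k\|_*.\tag{9}$$

*3) Case (a):* By Lemma 2, every principal submatrix of the Hermitian matrix $\Delta$ of order at most $6s$ has norm at most $\delta$. Thus $B_\Omega$ is injective, $\nu\le2\|\xi\|$, and $\|\Delta v\|_*\le\delta\|v\|$ for every $3s$-sparse $v$. Lemma 1 gives $\|\Delta z\|_*\le2\delta\|z\|$. Splitting $X-X^k=z+(X_S-X^k)$ yields

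$$\|e^k\|_*\le3\delta\|z\|+\delta d_k+\nu.\tag{10}$$

The normal equations say that $X^0=(X+e^0)_\Omega$. By (8) and (10),

$$d_0\le(3+3\delta)\|z\|+\delta d_0+5\nu,\qquad\text{so}\qquad d_0\le4\|z\|+6\nu.$$

Whenever $d_k\le4\|z\|+6\nu$, inequalities (9) and (10) give

$$d_{k+1}\le(1+14\delta)\|z\|+3\nu\le4\|z\|+6\nu.$$

By induction, $d_k\le(1+\alpha/4)\|z\|+6\|\xi\|$ for all $k\ge1$. By Cauchy–Schwarz,

$$d_k^2\le\Big(\big(1+\tfrac\alpha4\big)^2+\tfrac\alpha2\Big)\Big(\|z\|^2+\tfrac{72}\alpha\|\xi\|^2\Big).\tag{11}$$

The first factor is at most $1/(1-\alpha)$, which proves (3).

*4) Case (b):* Each square minor of $B$ is a nonzero trigonometric polynomial in the times, which have a joint density. So almost surely any $2s$ columns are linearly independent. Let $\beta(B)$ be the largest norm of the pseudoinverse $B_V^+$ over all index sets $V$.

Since $z=0$, (8) gives $\|X-X_\Omega\|\le4\|B\|\|\xi\|$. Also

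$$\|X^0-X_\Omega\|\le\beta(B)\,\|B(X-X_\Omega)+\xi\|.$$

Hence $d_0\le c_0(B)\|\xi\|$. By (9), $d_{k+1}\le2\|\Delta\|d_k+2\|B\|\|\xi\|$. Applying this at most $\log N$ times proves (3).

*5) Cost:* As in [1], the error analysis assumes exact arithmetic, while costs are counted at a fixed working precision. A product with $B$ or $B^H$ costs $O(N\log N)$ by the nonuniform FFT. Each pass uses two products and one sort.

In case (a), $\|B_\Omega^HB_\Omega-\mathrm{Id}\|\le\delta$. Richardson iteration for $X^0$ therefore contracts by a factor $\delta$ per step, at two products per step. In case (b), a direct solve costs $O(s^2K)$. Only $B_\Omega$ and a bounded number of vectors are stored. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4

*Proof:* The spectrum has modulus $1$ on $S=\{\pm K\}$ and modulus $b$ at $\pm2K$. The hypothesis of [1] reads $1\ge(1+b^2)/10+b$, which holds for small $b$.

Here $m=24K>|x'|$. Put $\kappa=\pi/12$. By (2), the Fourier coefficients of $\rho-1$ have modulus $\kappa$ at $\pm K$, have modulus $2\kappa b$ at $\pm2K$, and vanish elsewhere.

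Apply Hoeffding's inequality to the fewer than $2N$ distinct entries of $\Delta$. With probability tending to one, all are within $b^2$ of their means. Then $|\Delta_{n,n'}|=\kappa+O(b)$ when $|n-n'|=K$, and all other entries are $O(b)$.

It follows that $B^Hy$ has modulus $1+O(b)$ at $\pm K$, modulus $\kappa+O(b)$ at $\pm2K$, and modulus $O(b)$ elsewhere. At frequency zero this uses $\int x\rho=0$.

So $\Omega=\{\pm K,\pm2K\}$, and $B_\Omega$ is injective because $\kappa<1$. Consequently $X^0=X$ and $X^1=X_S$. The first pass changes the residual norm from $0$ to $\|Bz\|=\sqrt2\,b\,(1+O(b))>\theta$, so the loop continues.

Suppose $X^k=X_S+u$, with $u$ supported on $S$ and $\|u\|_\infty\le b$. The next vector to be thresholded is $X+\Delta(z-u)$. Its entries off $S$ are $O(b)$. On $S$, each entry differs from that of $X$ by a number of modulus $\kappa b+O(b^2)\le b$. By induction, for all $k\ge2$,

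$$\|X-X^k\|^2=2b^2\big(1+\kappa^2+O(b)\big),$$

with an absolute implied constant. The right side of (1) is $2b^2(1+1/19)$, and $\kappa^2>0.068>1/19$. ∎

## APPENDIX E
## PROOF OF PROPOSITION 5

*Proof:* We use the matrix Chernoff bound [13]. Let $G$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $L$, and let $\mu=\lambda_{\min}(\mathbb EG)$. Then $\Pr(\lambda_{\min}(G)\le\mu/2)\le se^{-\mu/(8L)}$.

For $G=B_S^HB_S$ we have $L=s/K$ and $\mu\ge1-\sqrt s\,\|\rho-1\|_{L^2}\ge1/2$. So $\|G^{-1}\|\le4$ except with probability $\epsilon^2/2$. Also apply Lemma 1 to $X$ and $z$, with $\delta=\alpha/56$.

Since $|X_{[s]}|\le\|X\|/\sqrt s$, the hypothesis gives $|X_{[s]}|-|X_{[s+1]}|\ge\alpha\|X\|/\sqrt s$.

Suppose $\|\xi\|<\delta\|X\|/\sqrt s$. The columns of $B$ are unit vectors, so $\|B^Hy-X\|_\infty\le2\delta\|X\|/\sqrt s$ and the selected set is $S$. The estimate is $X_S+G^{-1}(\Delta z+B^H\xi)_S$, with error at most $(1+4\delta)\|z\|+4\|B\|\|\xi\|$. Squaring as in (11) gives the claim.

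Otherwise $\|X\|\le\sqrt s\,\|\xi\|/\delta$. The error is then at most $\|X\|+\beta(B)(\|B\|\|X\|+\|\xi\|)$, which is bounded by $\|\xi\|$ times a constant depending only on $B$, $s$, and $\alpha$. ∎
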